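# Truthful Online Preference Aggregation When Workers Steer the Outcome: Tight Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowdsourcing platform that fine-tunes a large language model (LLM) on human feedback must learn whom to trust, while each worker would like the model to adopt his own views. Existing truthful no-regret mechanisms assume that a worker values only his weight or his chance of being selected. We study forward-looking workers who care about the aggregated preference itself and whose beliefs are independent across time slots. We determine the optimal regret of exactly truthful mechanisms up to logarithmic factors. With $N$ workers and $T$ slots, it is $\tilde\Theta(\min\{T,N^{1/4}\sqrt T\})$. A single polynomial-time mechanism attains this rate for workers who want to steer the aggregate, to gain influence, or to make the aggregate accurate. The matching lower bound holds for arbitrary aggregation rules. When only one of $N\ge3$ workers can be queried per slot, the optimal regret against steering is $\tilde\Theta(\min\{T,N^{1/3}T^{2/3}\})$.

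## I. Introduction

Crowdsourcing platforms update LLMs in cycles. They collect preference feedback, aggregate it, fine-tune, and later observe whose feedback was right. Workers disagree, and each has reason to misreport so as to pull the aggregate toward his own view [2], [3].

Hao and Duan [1], [2] formulate this process as an online learning game and give a weighted aggregation mechanism with regret $O(\sqrt{T\log N})$. They represent a worker's wish for influence by his cumulative weight. The literature on selfish experts likewise rewards weight or selection probability [4]–[7]. However, a worker who cares about the aggregate will give up weight to move it. We show that the mechanism of [1] then incurs linear regret. This raises our first question.

- *Q1. How can a platform keep forward-looking workers exactly truthful, with vanishing average regret, when they care about the aggregate itself?*

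The difficulty is that a report affects every worker's future weight. A worker may misreport to promote a like-minded rival, even if he gains no weight himself.

The cost of truthfulness is also unknown. For forward-looking workers who value only their own selection, the best published exactly truthful mechanisms have regret $\tilde O(\sqrt{NT})$ under full feedback and $\tilde O(N^{1/3}T^{2/3})$ under limited feedback [7]. That work proves no lower bound. Our second question follows.

- *Q2. What is the smallest regret that any mechanism can guarantee while remaining truthful for workers who care about the aggregate?*

Our main results are as follows.

- *One truthful mechanism for three motives (Theorem 1).* Our mechanism is exactly truthful for steering, for influence, for accuracy, and for every mixture of them. Its regret is $O(N^{1/4}\sqrt T\log N\log^2(NT))$.
- *A matching lower bound (Theorem 2).* Each of the three motives alone forces regret $\Omega(\min\{T,N^{1/4}\sqrt T\})$. For steering and accuracy, the bound covers averages, medians and all other aggregation rules. Reaching average regret $\varepsilon$ therefore takes $\tilde\Theta(\sqrt N/\varepsilon^2)$ slots, whereas honest workers require only logarithmic dependence on $N$.
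- *The optimal rate under limited worker feedback (Theorem 3).* With one report per slot and $N\ge3$, steering forces regret $\Omega(\min\{T,N^{1/3}T^{2/3}/\log T\})$. Separating exploration from exploitation is thus optimal up to logarithmic factors.

Section II discusses earlier work. Section III gives the model, and Section IV examines benchmarks. Section V presents the mechanism and Section VI the lower bound. Section VII treats limited feedback, and Section VIII concludes. Proofs omitted from the main text are in the appendices.

## II. Related Work

Four lines of work bear on our results.

*Online learning with selfish experts.* Roughgarden and Schrijvers [4] study experts who maximize their weights. Freeman et al. [5] obtain no regret for myopic experts who maximize selection probability. Frongillo et al. [6] handle forward-looking experts with approximate truthfulness. The closest work is by Komiyama, Mehta and Mortazavi [7], who obtain exact truthfulness from the event lotteries of Witkowski et al. [8]. We use their belief model. Our mechanism covers their utilities, and its regret is below the $\sqrt{NT}$ rate that they conjecture to be necessary. Our lower bounds need workers who care about more than their own selection.

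*Strategyproof preference aggregation.* Generalized medians are strategyproof for a single decision [9]. Haghtalab et al. [10] learn voter weights for rules that are strategyproof within a round. Kleine Buening et al. [3] study offline fine-tuning with labelers who steer the policy, and show that exact strategyproofness conflicts with social welfare. Our incentive constraints span all slots, and our benchmark is the most accurate worker.

*Truthfulness under bandit feedback.* For myopic experts, regret $\tilde O(\sqrt{NT})$ is attainable [11]. Deterministic truthful pay-per-click auctions must separate exploration and incur $T^{2/3}$ regret [12]. Randomization restores $\tilde O(\sqrt{NT})$ there, even against adversarial clicks [13]. The $T^{2/3}$ barrier that we prove applies to all randomized mechanisms.

*Techniques.* Our full-feedback lower bound combines the envelope property of proper scoring rules [14] with the Nisan–Szegedy argument that approximating OR requires degree $\Omega(\sqrt N)$ [15]. Our mechanism is related to perturbed-leader algorithms [16]. It uses complex noise to remove bias, as in [17], a product of sinc functions due to Ingham [18], and a small linear term from competitive scoring rules [8], [19]. The change of measure in Theorem 3 follows [20].

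## III. System Model and Problem Formulation

### A. System Model

There are $N\ge2$ workers and $T\ge2$ slots. Slot $t$ has a prompt with two candidate responses, and a state $y_t\in\{0,1\}$ indicating which is correct. As in [1], a slot has three stages.

*1) Stage I. Worker Feedback.* Worker $i$ has a private preference $b_{i,t}\in[0,1]$, his probability that $y_t=1$. He reports $r_{i,t}\in[0,1]$.

*2) Stage II. Aggregation.* The platform chooses a possibly random aggregate $a_t\in[0,1]$ from the reports $r_t$ and the history $h_t=(r_s,y_s)_{s<t}$. It fine-tunes the LLM on $a_t$.

*3) Stage III. Verification.* The state is revealed. Worker $i$'s feedback loss is $\ell_{i,t}=(r_{i,t}-y_t)^2$.

A mechanism is *unanimous* if $a_t=v$ whenever all workers report $v$. A *selection mechanism* draws a worker $I_t$ from a weight vector $w_t(h_t)$ and sets $a_t=r_{I_t,t}$.

### B. Dynamic Bayesian Game Formulation

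Worker $i$ sees a private signal $\xi_t$ before reporting, and $b_{i,t}=\Pr(y_t=1\mid\xi_t)$. Following [7], [8], he believes that the triples $(\xi_t,y_t,r_{-i,t})$ are independent across slots and independent of the platform's coins. Their law within each slot is arbitrary. In particular, he may think that his rivals know something about the state.

We consider three motives, each written as a cost.

- **Steering:** $\sum_t c_t(a_t,b_{i,t})$, where $c_t$ is bounded and $c_t(\cdot,b)$ is minimized at $b$. *Quadratic steering* is the case $\sum_t\lambda_t(a_t-b_{i,t})^2$ with *stakes* $\lambda_t\ge0$.
- **Influence**, for selection mechanisms: $\sum_t c_t(I_t)$, where $c_t(i)\le c_t(j)$ for all $j$. This includes maximizing one's own selections, sharing payments with a partner, and disliking a particular rival.
- **Accuracy:** $\sum_t(a_t-y_t)^2$, evaluated under the worker's own belief.

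If a worker regards his rivals' reports as uninformative given his signal, then accuracy and quadratic steering with unit stakes differ in expectation by a constant.

**Definition 1 (Truthfulness).** A mechanism is truthful for a cost if the following holds for every worker $i$, belief, slot $s$ and history $h_s$. Reporting $b_{i,t}$ in all slots $t\ge s$ minimizes the expected remaining cost among all strategies that use past observations and the current signal.

A mechanism that is truthful for several costs is truthful for all their nonnegative combinations.

**Definition 2 (Regret).** The regret of a mechanism under truthful reporting is
$$R=\sup_{b,y}\Big\{\mathbb E\sum_{t=1}^T(a_t-y_t)^2-\min_{k\in[N]}\sum_{t=1}^T(b_{k,t}-y_t)^2\Big\},$$
where the supremum is over all fixed sequences of preferences and states.

*Remark (Several prompts per slot).* The model of [1] has a batch of prompts in each slot. Our upper bounds hold there unchanged: let $\ell_{i,t}$ be the average loss, and let $a_t$ be the selected worker's entire report. The proofs use only that $\ell_{i,t}\in[0,1]$ and that truthful reporting minimizes its conditional expectation.

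## IV. Benchmark Schemes

### A. Benchmark 1: Online Weighted Averaging

The mechanism of [1] outputs a weighted average of the reports. It starts from equal weights and multiplies worker $i$'s weight by $1-\alpha\ell_{i,t}$, where $\alpha=\Theta(\sqrt{\log N/T})$.

**Lemma 1.** Let $N=3$, let $\alpha\in(0,1)$, and let $3$ divide $T$. Suppose that in every slot each worker minimizes the current cost $(a_t-b_{i,t})^2$. Then on some sequence, equilibrium play makes the platform's loss exceed that of the best worker's true preferences by at least $T/9-1/\alpha$.

The proof is in Appendix A. An accurate worker in the minority exaggerates in order to be heard, and loses his weight as a result.

### B. Benchmarks 2 and 3: Median and Hedge Selection

The median removes the gain from exaggeration but has linear regret [1, Lemma 3]. Following one worker drawn from the Hedge weights also removes that gain within a slot. However, normalized weights are nonlinear in past losses, so a worker can manipulate them [5]. We need weights that behave like those of Hedge and are exactly affine in each slot's loss vector.

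## V. Truthful Online Selection Mechanism Design and Analysis

Call a function of several vectors *multi-affine* if it is affine in each vector when the others are fixed. Let $\zeta=2e^{\mathrm i\vartheta}$, where $\vartheta$ has density $(1+\cos\vartheta)/(2\pi)$ on $[-\pi,\pi]$. Then $\mathbb E\zeta=1$ and $\mathbb E\zeta^k=0$ for all $k\ge2$. Expanding in a power series shows that every entire function $\Phi$ on $\mathbb C^N$ satisfies
$$\mathbb E\,\Phi(z+\zeta v)=\Phi(z)+\sum_j v_j\,\partial_j\Phi(z).\tag{1}$$

Multiplying each slot's losses by an independent copy of $\zeta$ therefore makes any entire rule multi-affine. The Hedge rule $\pi_j(z)=e^{z_j}/\sum_ke^{z_k}$ has poles, so we replace it by an entire approximation. Set
$$\Lambda=100+10\ln(NT),\qquad \sigma=\frac1{2\Lambda},\qquad d=\lceil24\Lambda^2\sqrt N\rceil,$$
$$\delta=e^{-\Lambda/2},\qquad M(V)=e^{8dV^2/\sigma^2}.$$

**Lemma 2.** There is an explicit entire map $P:\mathbb C^N\to\mathbb C^N$, real on $\mathbb R^N$, with the following properties for all $i,j$.

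1. $\sum_jP_j=1$, and $P=\nabla\Psi$ for an entire $\Psi$ with $\Psi(0)=0$.
2. If $\|\operatorname{Im}z\|_\infty\le\sigma/2$, then $|P_j(z)-\pi_j(z)|\le\delta$ and $|\partial_iP_j(z)-\partial_i\pi_j(z)|\le\delta$.
3. If $\|\operatorname{Im}z\|_\infty\le V$ and $V\ge\sigma/2$, then $|P_j(z)|$ and $|\partial_iP_j(z)|$ are at most $M(V)$.

The proof is in Appendix B. The growth exponent in part 3 is of order $\sqrt N$, up to logarithms. This permits a step size of order $N^{-1/4}T^{-1/2}$.

**Definition 3 (Complex-Perturbed Selection Mechanism).** Let $\eta=\sigma/(16\sqrt{dT})$, and let $\zeta_1,\dots,\zeta_T$ be independent copies of $\zeta$. Put
$$Z_t=-\eta\sum_{s<t}\zeta_s\ell_s,\qquad q_t=\mathbb E_\zeta\,P(Z_t).$$
In slot $t$, the platform outputs the report of worker $j$ with probability
$$w_{j,t}=\Big(1-\frac1T\Big)q_{j,t}+\frac1T\Big[\frac1N+\frac1{4NT}\sum_{s<t}(\bar\ell_s-\ell_{j,s})\Big],\tag{2}$$
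where $\bar\ell_s=\frac1N\sum_k\ell_{k,s}$.

The vector $q_t$ is real because the law of $\zeta$ is invariant under conjugation. By (1), $\mathbb E\Psi(Z_{t+1})-\mathbb E\Psi(Z_t)=-\eta\langle q_t,\ell_t\rangle$. Hence
$$\sum_{t=1}^T\langle q_t,\ell_t\rangle=-\frac1\eta\,\mathbb E\Psi(Z_{T+1}).\tag{3}$$

The region where $P$ differs from Hedge contributes very little. Let $Y=\operatorname{Im}Z_t$, $V=\|Y\|_\infty$ and $\omega=4\eta^2T$, so that $M(V)=e^{V^2/(8\omega)}$. Hoeffding's lemma gives $\mathbb Ee^{uY_j}\le e^{u^2\omega/2}$ for real $u$. Averaging over a centered Gaussian $u$ of variance $1/(2\omega)$ gives $\mathbb Ee^{Y_j^2/(4\omega)}\le\sqrt2$. Thus, for all losses in $[0,1]$,
$$\mathbb E\big[M(V)\mathbf 1\{V>\sigma/2\}\big]\le e^{-2d}\,\mathbb EM(V)^2\le\sqrt2Ne^{-2d}\le\delta.\tag{4}$$

**Lemma 3.** For all losses in $[0,1]$, each $w_t$ is a strictly positive probability vector. The weights and the total loss $\sum_t\langle w_t,\ell_t\rangle$ are multi-affine in $(\ell_1,\dots,\ell_T)$. The total loss, and every $w_{j,t}$ with $j\ne i$ and $t>s$, are strictly increasing in $\ell_{i,s}$.

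The proof is in Appendix C. In expectation, a misreport raises the later weight of *every* rival. A worker therefore cannot use it to shift weight from one rival to another.

**Proposition 1.** The mechanism in Definition 3 is truthful for all steering costs, all influence costs and the accuracy cost. For a steering cost in which every $c_t(\cdot,b)$ has a unique minimizer, truthful reporting is the only optimal strategy, up to null events.

The proof is in Appendix D. We next bound the regret.

**Theorem 1.** The mechanism in Definition 3 has regret
$$R\le160\Lambda^2\ln(2N)\,N^{1/4}\sqrt T+2=O\big(N^{1/4}\sqrt T\log N\log^2(NT)\big).$$

*Proof.* Fix a worker $k$. Write $Z=Z_{T+1}$, with coordinates $Z^{(j)}$, and let $V=\|\operatorname{Im}Z\|_\infty$. We have $\|Z\|_1\le2\eta NT$ and
$$\Psi(Z)=\int_0^1\sum_jZ^{(j)}P_j(uZ)\,du.$$
Since $\mathbb EZ^{(k)}=-\eta\sum_t\ell_{k,t}$, equation (3) gives
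$$\eta\sum_t\big(\langle q_t,\ell_t\rangle-\ell_{k,t}\big)=\mathbb E\operatorname{Re}\big(Z^{(k)}-\Psi(Z)\big).$$

Suppose that $V\le\sigma/2$. Replacing $P$ by $\pi$ in the integral changes it by at most $\delta\|Z\|_1$ and turns it into $\log\big(\frac1N\sum_je^{Z^{(j)}}\big)$. Each $e^{Z^{(j)}}$ has real part at least half its modulus. Therefore
$$\operatorname{Re}\big(Z^{(k)}-\Psi(Z)\big)\le\ln(2N)+\delta\|Z\|_1.$$

If $V>\sigma/2$, then $|Z^{(k)}-\Psi(Z)|\le2M(V)\|Z\|_1$ by Lemma 2. Combining the two cases with (4),
$$\sum_t\big(\langle q_t,\ell_t\rangle-\ell_{k,t}\big)\le\frac{\ln(2N)}\eta+6NT\delta\le\frac{\ln(2N)}\eta+1.$$
The bracket in (2) is a probability vector with coefficient $1/T$, so it adds at most $1$. Finally, $1/\eta=32\Lambda\sqrt{dT}\le160\Lambda^2N^{1/4}\sqrt T$. ∎

Although $q_t$ is a high-dimensional integral, the platform does not have to compute it.

**Proposition 2.** The platform can draw $I_t$ exactly from $w_t$ in $\mathrm{poly}(N,T)$ operations. Here an operation is a step of real arithmetic, an explicit one-dimensional integral, or a draw from an explicit one-dimensional density.

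The proof is in Appendix E.

## VI. A Matching Regret Lower Bound

The factor $N^{1/4}$ is unavoidable, even if the platform knows the workers' motive.

**Theorem 2.** Suppose that a mechanism satisfies any one of the following conditions.

- (a) It is truthful for quadratic steering with all stakes.
- (b) It is unanimous, and truthful for quadratic steering with unit stakes.
- (c) It is a selection mechanism that is truthful for all influence costs.
- (d) It is truthful for the accuracy cost.

Then $R\ge2^{-21}\min\{T,N^{1/4}\sqrt T\}$.

The idea is that truthfulness makes certain expected costs blind to correlations among the workers. These costs are then close to polynomials of degree $O(\varepsilon^2T)$ in the workers' qualities, when the qualities differ by $\varepsilon$. Detecting one better worker among $N$ requires degree $\Omega(\sqrt N)$.

Let the state be a fair coin. A *noisy report* lies in $\{\frac14,\frac34\}$ and is on the state's side of $\frac12$ with probability $\frac34$, given either state. For $x\in[-1,1]$, let $\nu_x$ be the following law of a report and the state. With probability $(1+x)/2$ the report equals the state, and otherwise it is a noisy report. Under $\nu_x$ we have $\Pr(y=1\mid r)=r$, and the expected loss is $3(1-x)/32$.

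We consider a function $F$ of the first $n$ slots and a set $S$ of workers.

- Under (a), (b) or (c), fix a slot $t$, a profile $\rho\in\{\frac14,\frac34\}^N$ and a value $v\in\{\frac14,\frac34\}$. Put $n=t-1$, $S=\{i:\rho_i=v\}$ and $F(h_t)=\mathbb E[(a_t-v)^2\mid h_t,r_t=\rho]$.
- Under (d), put $n=T$, $S=[N]$ and $F(h_{T+1})=\mathbb E[\sum_t(a_t-y_t)^2\mid h_{T+1}]$.

**Lemma 4.** Fix a joint law of $(r_{S^c},y)$ in which $y$ is fair and each worker's marginal is $\nu_0$. Suppose that slots $1,\dots,n$ are independent, that each has this law outside $S$, and that $(r_{i,s},y_s)\sim\nu_{x_{i,s}}$ for $i\in S$. Then $\mathbb EF$ is a multi-affine function of $x_1,\dots,x_n\in[-1,1]^S$. It does not otherwise depend on how the reports are correlated.

Call $\psi:\{0,1\}^S\to\mathbb R$ *$(D,\chi)$-approximable* if some real polynomial of degree at most $D$ equals $\psi$ at $0$ and is within $\chi$ of it on $\{0,1\}^S$.

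**Lemma 5.**

1. Let $f\ge0$ be multi-affine on $([-1,1]^S)^n$ with $n\le T$, and let $g(x)=f(x,\dots,x)$. Suppose that $g\le B$ on $[-\beta,\beta]^S$, where $0<\beta\le\frac12$. Let $D\ge0$ be an integer with $2T\beta^2\le D+1$. Then $z\mapsto g(\beta z/512)$ is $\big(D,\,2B(e/512)^{D+1}\big)$-approximable.
2. If $\psi$ is $(D,\chi)$-approximable and takes values in an interval of length $W$, then
$$\sum_{k\in S}\big(\psi(0)-\psi(e_k)\big)\le D^2(W+2\chi)+|S|\chi.$$

The proofs are in Appendices F and G.

*Proof of Theorem 2.* Set $\beta=\min\{\frac12,N^{1/4}/(8\sqrt T)\}$ and $\varepsilon=\beta/512$. Then $2T\beta^2\le\sqrt N/32$. It suffices to prove $R\ge\varepsilon T/512$.

*Cases (a), (b) and (c).* For each worker $k$, define an environment $\mathcal E_k$ with i.i.d. slots. Each slot has a fair state and, independently, one of four types.

| Type | Probability | Worker $k$ reports | Every other worker reports |
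|---|---|---|---|
| 1 | $\frac12$ | the state | the state |
| 2 | $\frac12-\varepsilon$ | a common noisy report | the same report |
| 3 | $\varepsilon/2$ | a noisy report | an independent uniform element of $\{\frac14,\frac34\}$ |
| 4 | $\varepsilon/2$ | the state | the element of $\{\frac14,\frac34\}$ on the state's side |

Worker $k$ has marginal $\nu_\varepsilon$. Every other worker has marginal $\nu_0$, because types 3 and 4 average to a noisy report. Let $\mathcal E_0$ be the environment in which all workers follow the last column. Write $\mathbb E_k$ for expectation in $\mathcal E_k$.

In $\mathcal E_k$ with $k\ge1$, we have $\Pr(y_t=1\mid h_t,r_t)=r_{k,t}$. In a slot of type 3, the profile is uniform on $\{\frac14,\frac34\}^N$. Hence, with $\rho$ uniform,
$$R\ge\sum_t\mathbb E_k(a_t-r_{k,t})^2\ge\frac\varepsilon2\sum_t\mathbb E_\rho\,\mathbb E_k\big[(a_t-\rho_k)^2\mid r_t=\rho\big].\tag{5}$$

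Fix $t$ and $\rho$. Since $(a-\frac14)^2+(a-\frac34)^2\ge\frac18$ for all $a$, we can choose $v$ so that $\mathbb E_0F\ge\frac1{16}$. The law of $(r_{S^c},y)$ is the same in $\mathcal E_0$ and in every $\mathcal E_k$ with $k\in S$. Lemma 4 therefore gives a multi-affine $f$ with values in $[0,1]$ whose diagonal $g$ satisfies
$$g(0)=\mathbb E_0F,\qquad g(\varepsilon e_k)=\mathbb E_kF\quad(k\in S).$$
Apply Lemma 5 with $D=\lfloor\sqrt N/16\rfloor$ and $B=W=1$. Here $\chi\le2e/512\le1/64$, so
$$\sum_{k\in S}\mathbb E_k\big[(a_t-\rho_k)^2\mid r_t=\rho\big]\ge\frac{3|S|}{64}-\frac N{128}.\tag{6}$$

If $m$ coordinates of $\rho$ equal $\frac34$, then $|S|\ge\min\{m,N-m\}\ge m(N-m)/(N-1)$. The last quantity has mean $N/4$. So the right side of (6) has mean at least $N/256$. Summing (5) over $k$ gives $NR\ge\frac\varepsilon2\cdot T\cdot\frac N{256}$, as required.

*Case (d).* Let $L(x)$ be the platform's expected total loss when slots are i.i.d. and worker $i$ has marginal $\nu_{x_i}$. By Lemma 4, it is the same for all couplings of the workers. We claim that
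$$0\le L(x)-\frac{3T}{32}\big(1-\max_ix_i\big)\le R.\tag{7}$$
The upper bound is the regret guarantee. For the lower bound, draw one uniform number in $[0,1]$ and one noisy report per slot. Worker $i$ reports the state if the number is at most $(1+x_i)/2$, and the common noisy report otherwise. With probability $(1-\max_ix_i)/2$ nobody reports the state, and then every aggregate has expected loss at least $3/16$.

Put $U=3\varepsilon T/32$ and suppose that $R\le U/8$. The function $f=R+\mathbb E\sum_t\ell_{1,t}-\mathbb EF$ is multi-affine by Lemma 4, and nonnegative by the regret guarantee. By (7), its diagonal $g$ is at most $R+1024U\le1025U$ on $[-\beta,\beta]^N$.

Take $D=\lfloor\sqrt{N/2}\rfloor\ge1$. By Lemma 5, $g(\varepsilon z)$ is $(D,U/16)$-approximable. So is $\psi(z)=L(\varepsilon z)$, because $\psi(z)+g(\varepsilon z)$ is affine. By (7), the range of $\psi$ has length at most $9U/8$, and $\psi(0)-\psi(e_k)\ge7U/8$ for every $k$. Lemma 5 now gives
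$$\frac{7NU}8\le\frac N2\cdot\frac{10U}8+\frac{NU}{16}=\frac{11NU}{16},$$
a contradiction. Hence $R>U/8\ge\varepsilon T/512$. ∎

The mechanism of Definition 3 satisfies all four conditions. Under each condition, and under all of them together, Theorems 1 and 2 thus determine the optimal regret within a factor $O(\log N\log^2(NT))$.

## VII. Extension to Limited Worker Feedback

### A. System Model

As in [1], the platform now chooses $I_t$ first, sees only that worker's report, and outputs $a_t=r_{I_t,t}$. It then observes $y_t$. Its choices may depend on its earlier observations and coins. Beliefs, costs and regret are as before.

### B. Mechanism Design and Analysis

The following scheme uses the exploration separation of [7], [12].

**Definition 4 (Separated Exploration Mechanism).** Let $\gamma=\min\{1,(N\ln N/T)^{1/3}\}$, and start with equal weights. In each slot, with probability $\gamma$, the platform *explores*. It selects $I_t$ uniformly and then, with probability $\ell_{I_t,t}$, *penalizes* that worker by multiplying his weight by $e^{-\gamma}$. Otherwise it selects a worker in proportion to the weights and updates nothing.

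**Proposition 3.** This mechanism is truthful for all steering and influence costs, and has regret at most $3(N\ln N)^{1/3}T^{2/3}$.

The proof is in Appendix H. The scheme discards most of its observations. Our last theorem shows that no truthful mechanism can do substantially better.

**Theorem 3.** Let $N\ge3$. Suppose that a limited-feedback mechanism is truthful for quadratic steering with all stakes, or for all influence costs. Then
$$R\ge\min\Big\{\frac T{128},\ \frac{(N-1)^{1/3}T^{2/3}}{300\lceil\log_2T\rceil}\Big\}.$$

The proof is in Appendix I. While one worker leads, the platform learns little about the others. By feigning ignorance, he could let it learn more and so influence who succeeds him. To remove this incentive, the platform must largely ignore that extra information even when it has it.

## VIII. Conclusion

We determined, up to logarithmic factors, the optimal regret of exactly truthful aggregation when workers care about the outcome. It is $\min\{T,N^{1/4}\sqrt T\}$ under full feedback and, for $N\ge3$, $\min\{T,N^{1/3}T^{2/3}\}$ under limited feedback.

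The constants in our full-feedback mechanism are large, and the logarithmic gaps remain open. Our mechanisms rely on beliefs that are independent across slots. Our lower bounds use beliefs under which rivals' reports carry information about the state, and Theorem 3 also uses unequal stakes. It would be interesting to find the optimal rates when these beliefs or stakes are excluded.

## Appendix A. Proof of Lemma 1

Let the preferences be $(0,0,\frac13)$ in every slot, and let the states repeat the pattern $0,0,1$. Reporting $0$ is strictly dominant for workers 1 and 2. As long as worker 3's share of the weight is at most $\frac13$, his unique best response is to report $1$. The aggregate then equals his share.

Under these reports, the ratio of his weight to worker 1's is multiplied in turn by $1-\alpha$, $1-\alpha$ and $(1-\alpha)^{-1}$. His share therefore stays at most $\frac13$, and is at most $(1-\alpha)^m/2$ in period $m=0,1,\dots$. The platform loses at least $1-(1-\alpha)^m$ in that period, and at least $T/3-1/\alpha$ in total. Worker 3's preferences lose $2T/9$. ∎

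## Appendix B. Proof of Lemma 2

We imitate the identity $\pi_j(z)=\int_{\mathbb R}e^{z_j-u}\exp(-\sum_ke^{z_k-u})\,du$, valid for real $z$. We cap the inner exponentials and replace the outer one by a polynomial of degree $d$.

*Step 1: A capped exponential.* Let $\mathcal N(z)=e^{-z^2/(2\sigma^2)}/(\sigma\sqrt{2\pi})$, and define the entire function
$$\phi(z)=e^{-\sigma^2/2}\int_{\mathbb R}\min\{e^v,1\}\,\mathcal N(z-v)\,dv.$$
Its derivative is $\phi'(z)=e^{-\sigma^2/2}\int_{v<0}e^v\mathcal N(z-v)\,dv$. On the real line, $0<\phi'\le\phi\le1$, and $\phi$ increases from $0$ to $e^{-\sigma^2/2}$. For $z=x+\mathrm iy$ we have $|\mathcal N(z)|=e^{y^2/(2\sigma^2)}\mathcal N(x)$, so
$$|\phi(z)|\le e^{y^2/(2\sigma^2)}\phi(x),\qquad|\phi'(z)|\le e^{y^2/(2\sigma^2)}\phi'(x).\tag{8}$$
Integrating the second bound vertically gives
$$|\phi(z)-\phi(x)|\le\phi(x)/\Lambda\qquad(|y|\le\sigma).\tag{9}$$

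The integral for $\phi'(z)$ equals $e^z$ when extended to all of $\mathbb R$. For $|y|\le\sigma$, the part over $v>0$ has modulus at most $e^{x+1/2}\Pr(x+\sigma^2+\sigma X>0)$, where $X$ is standard normal. The Gaussian tail bound gives
$$|\phi'(z)-e^z|\le e^{x-\Lambda}\qquad(x\le-2,\ |y|\le\sigma).\tag{10}$$

*Step 2: A polynomial that decays in a sector.* Let $A=20\Lambda$ and $n=\lceil A\sqrt N\rceil$. Put
$$G(w)=\prod_{k=1}^n\frac{\sin(Aw/k)}{Aw/k},\qquad \tau=A\sum_{k=1}^n\frac1k\le3\Lambda^2.$$
The last inequality uses $1+\ln n\le0.15\Lambda$. Since $G$ is even, $Q(s)=G(\sqrt s)^2$ is entire.

We have $|\sin v/v|\le e^{|\operatorname{Im}v|}\min\{1,1/|v|\}$, so $|G(w)|\le e^{\tau|\operatorname{Im}w|}$ everywhere. If $|w|\le\sqrt{2N}$, each of the first $\lfloor A|w|/e\rfloor\le n$ factors gains a further factor $1/e$. Consider the sector
$$\Sigma=\{s:\ |s-\varrho|\le\varrho/\Lambda\text{ for some }\varrho\in[0,N]\}.$$
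On $\Sigma$ we have $|\operatorname{Im}\sqrt s|\le|\sqrt s|/\Lambda$. Therefore
$$|Q(s)|\le\exp\big(2-8\Lambda\sqrt{|s|}\big)\qquad(s\in\Sigma).$$

On the circle $|s|=16N$ we have $|Q|\le e^{8\tau\sqrt N}\le e^d$. So the $k$th Taylor coefficient of $Q$ has modulus at most $e^d(16N)^{-k}$. The Taylor polynomial $Q_d$ of degree $d$ thus satisfies $|Q_d-Q|\le e^{-d}$ for $|s|\le2N$. It also satisfies $|Q_d(s)|\le2e^d\max\{1,|s|/N\}^d$ everywhere.

On $[0,\infty)$ we have $Q\ge0$. On $[0,A^{-2}]$ we have $Q\ge\frac14$, because $G(\sqrt s)\ge1-\sum_k1/(6k^2)\ge\frac12$ there. Hence
$$\kappa:=\int_0^{Ne^{-\sigma^2/2}}Q_d(s)\,ds\ge\frac1{1600\Lambda^2}-Ne^{-d}\ge\Lambda^{-4}.$$
The polynomial $H=Q_d/\kappa$ therefore satisfies
$$|H(s)|\le\begin{cases}9\Lambda^4,&s\in\Sigma,\\ 2\Lambda^4e^{-\Lambda},&s\in\Sigma,\ |s|\ge\frac18,\\ 2\Lambda^4e^d\max\{1,|s|/N\}^d,&s\in\mathbb C.\end{cases}\tag{11}$$

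*Step 3: The map and part 1.* Define
$$P_j(z)=\int_{\mathbb R}\phi'(z_j-u)\,H(s(u))\,du,\qquad s(u)=\sum_k\phi(z_k-u).$$
Locally uniformly in $z$, the factor $H(s(u))$ is bounded and $\phi'(z_j-u)$ decays exponentially in $|u|$. So $P$ is entire. For real $z$, substituting $s=s(u)$ gives $\sum_jP_j=\int_0^{Ne^{-\sigma^2/2}}H=1$. This extends to $\mathbb C^N$ by analyticity. For $i\ne j$,
$$\partial_iP_j=\int\phi'(z_i-u)\phi'(z_j-u)H'(s(u))\,du=\partial_jP_i.$$
Hence $P$ is a gradient.

*Step 4: Part 2.* Let $\|\operatorname{Im}z\|_\infty\le\sigma$. Then $|\pi_j(z)|\le2$, and $s(u)\in\Sigma$ for all $u$ by (9). Since $\sum_kP_k=1$,
$$P_j-\pi_j=\int\Big[\phi'(z_j-u)-\pi_j(z)\sum_k\phi'(z_k-u)\Big]H(s(u))\,du.$$
Split the integral at $u_0=\max_k\operatorname{Re}z_k+2$.

- The bracket vanishes if $\phi'$ is replaced by the exponential. For $u\ge u_0$, its modulus is therefore at most $3Ne^{u_0-2-u-\Lambda}$ by (10). By (11), this range contributes at most $4N\Lambda^4e^{-\Lambda}$.
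- For $u<u_0$, (9) and (10) give $|s(u)|\ge(1-1/\Lambda)\phi'(-2)\ge\frac18$. By (8), the modulus of the bracket has integral at most $6N$. By (11), this range contributes at most $12N\Lambda^4e^{-\Lambda}$.

Thus $|P_j-\pi_j|\le16N\Lambda^4e^{-\Lambda}$. For $\|\operatorname{Im}z\|_\infty\le\sigma/2$, Cauchy's estimate with radius $\sigma/2$ bounds each partial derivative of the difference by $64N\Lambda^5e^{-\Lambda}$. Both bounds are at most $\delta$, since $N\le e^{0.1\Lambda}$ and $64\Lambda^5\le e^{0.3\Lambda}$.

*Step 5: Part 3.* If $\|\operatorname{Im}z\|_\infty\le2V$, then (8) and (11) give
$$|P_j(z)|\le2\Lambda^4e^d\exp\big(2(d+1)V^2/\sigma^2\big).$$
For $\|\operatorname{Im}z\|_\infty\le V$, Cauchy's estimate bounds the partial derivatives by $4\Lambda$ times this quantity. Finally, $8\Lambda^5e^d\le e^{5d/4}\le e^{5dV^2/\sigma^2}$ and $7d+2\le8d$. ∎

## Appendix C. Proof of Lemma 3

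By (1), $q_t$ is multi-affine, and so is $w_t$. Since $w_t$ depends only on earlier slots, the total loss is multi-affine too. The coordinates of $w_t$ sum to one by Lemma 2.

Let $Z_t^{-s}$ be $Z_t$ with $\ell_s$ set to zero. By (1) and (3),
$$\frac{\partial q_{j,t}}{\partial\ell_{i,s}}=-\eta\,\mathbb E\,\partial_iP_j(Z_t^{-s})\quad(s<t),\qquad\frac{\partial}{\partial\ell_{i,s}}\sum_t\langle q_t,\ell_t\rangle=\mathbb E\,P_i(Z_{T+1}^{-s}).$$
On the strip $\|\operatorname{Im}z\|_\infty\le\sigma/2$ we have $|\arg\pi_j|\le\sigma$. So $\pi_j$ has positive real part there, as does $-\partial_i\pi_j=\pi_i\pi_j$ for $i\ne j$. Use Lemma 2(2) on the strip, and Lemma 2(3) with (4) off it. This shows that $q_{j,t}$, the first derivative above for $j\ne i$, and the second derivative above are all at least $-2\delta$.

Let $o_{j,t}$ be the bracket in (2). Then $o_{j,t}\ge3/(4N)$, and $\partial o_{j,t}/\partial\ell_{i,s}=1/(4N^2T)$ for $j\ne i$ and $s<t$. Moreover,
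$$\frac\partial{\partial\ell_{i,s}}\sum_t\langle o_t,\ell_t\rangle=o_{i,s}+\frac1{4NT}\sum_{t>s}(\bar\ell_t-\ell_{i,t})\ge\frac1{2N}.$$
Since $2\delta<1/(4N^2T^2)$, all three quantities are strictly positive for the mixture (2). ∎

## Appendix D. Proof of Proposition 1

Fix worker $i$ and a starting history. Let $\Phi$ be any multi-affine function of the loss vectors that is nondecreasing in each $\ell_{i,s}$. We first show that truthful reporting minimizes $\mathbb E\Phi$.

Consider a strategy that is truthful after slot $s$. The later loss vectors are independent of one another and of everything up to slot $s$, so we may replace them by their means. What remains is affine in $\ell_s$. Its coefficients are determined by $h_s$, and the coefficient of $\ell_{i,s}$ is nonnegative. The report in slot $s$ affects only $\ell_{i,s}$, whose conditional mean is
$$(r_{i,s}-b_{i,s})^2+b_{i,s}(1-b_{i,s}).$$
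Making slot $s$ truthful therefore does not increase $\mathbb E\Phi$. Backward induction proves the claim.

By Lemma 3, the claim applies to the total loss. This proves truthfulness for accuracy. It also applies to each $w_{j,t}$ with $j\ne i$.

For steering, subtract the uncontrollable term $c_t(b_{i,t},b_{i,t})$ from the cost of slot $t$. The remainder has expectation at least
$$\sum_{j\ne i}\mathbb E[w_{j,t}]\cdot\mathbb E\big[c_t(r_{j,t},b_{i,t})-c_t(b_{i,t},b_{i,t})\big],$$
with equality under truthful reporting. The expectations factor because $w_t$ depends only on earlier slots. The second factors are nonnegative and do not depend on the strategy. Truthful reporting minimizes all the first factors at once, so it is optimal. If minimizers are unique, any misreport with positive probability adds a positive cost, since $w_{i,t}>0$.

For influence, use the same argument with second factors $c_t(j)-c_t(i)\ge0$. ∎

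## Appendix E. Proof of Proposition 2

It suffices to sample a vector $\hat q$ with mean $q_t$ whose coordinates always sum to one and are at least $-2\delta$. Substituting $\hat q$ in (2) then gives a probability vector with mean $w_t$.

Let $\mu$ be the law of $(\zeta_s)_{s<t}$, and use $Y,V,\omega$ from Section V. Let $\mathcal G$ be the set of integer multiples of $\sigma/2$ in $[-2\eta T,2\eta T]$, so that $|\mathcal G|\le T$. Let $\mu'$ be the uniform mixture, over $(j,g)\in[N]\times\mathcal G$, of the probability laws proportional to $e^{gY_j/\omega}\,d\mu$. Each component is a product law, and its normalizer is a product of one-dimensional integrals.

If $V>\sigma/2$, choose $j$ with $|Y_j|=V$. Choose $g\in\mathcal G$ with the sign of $Y_j$ and $V/2\le|g|\le V$. Hoeffding's lemma gives
$$\frac{d\mu'}{d\mu}\ge\frac1{NT}\exp\Big(\frac{|g|V-g^2/2}\omega\Big)\ge\frac{M(V)^3}{NT}.$$

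Put $X=\operatorname{Re}P(Z_t)-\frac1N\mathbf 1$. Let $\hat q$ be the sum of two vectors:

- $\frac1N\mathbf 1+X\,\mathbf 1\{V\le\sigma/2\}$, evaluated at a draw from $\mu$;
- $X\,\mathbf 1\{V>\sigma/2\}\,d\mu/d\mu'$, evaluated at a draw from $\mu'$.

Then $\mathbb E\hat q=q_t$, and the coordinates of $\hat q$ sum to one. The first vector has coordinates at least $-\delta$. The second has coordinates of modulus at most $2NTe^{-4d}\le\delta$. Finally, $H$ has polynomially many coefficients, and evaluating $P_j$ is a one-dimensional integral. ∎

## Appendix F. Proof of Lemma 4

Fix $s\le n$, a history $h_s$, and laws for slots $s+1,\dots,n$ as in the lemma. Let $K(r,y)$ be the expectation of $F$ given $h_s$, $r_s=r$ and $y_s=y$.

Fix $i\in S$ and two profiles $\theta_0,\theta_1$ of the other workers' reports. Write $K_y(u)=K((u,\theta_y),y)$, where $u$ is worker $i$'s report. We claim that
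$$\Gamma(b):=bK_1(b)+(1-b)K_0(b)\ \text{ is Lipschitz on }[0,1],\quad\Gamma'=K_1-K_0\text{ a.e.}\tag{12}$$

Give worker $i$ the following belief.

- In slot $s$, his preference is $b$ and the others report $\theta_{y_s}$.
- Slots $s+1,\dots,n$ have the given laws, and his own coordinate is his signal. That coordinate is also his preference, since $\Pr(y=1\mid r)=r$ under every $\nu_x$.
- In cases (a)–(c), his preference in slot $t$ is $v$ and the others report $\rho_{-i}$. After slot $t$, his preference and all other reports equal $\frac12$.

Let $C(u,b)$ be his expected remaining cost if he reports $u$ in slot $s$ and is truthful afterwards. This is a polynomial in $b$ of degree at most three, with coefficients bounded uniformly in $u$. Truthfulness gives $C(b,b)=\min_uC(u,b)$. So $b\mapsto C(b,b)$ is Lipschitz. At each interior point of differentiability, its derivative is $\partial_2C(b,b)$, because $C(b,\cdot)$ touches it from above there.

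In case (a), put a unit stake on slot $t$ and none elsewhere. In case (c), take $c_t(j)=(\rho_j-v)^2$ and zero costs elsewhere. In these cases and in case (d), $C(u,b)$ equals $bK_1(u)+(1-b)K_0(u)$ up to a constant. This proves (12).

In case (b), let $\tilde C$ be the cost under the same belief, except that all others report $v$ in slot $t$. The two costs agree before slot $t$. By unanimity, the second is zero from slot $t$ on, and the first is zero after slot $t$. Thus $C-\tilde C=bK_1(u)+(1-b)K_0(u)$. Subtracting the derivative formulas for $C$ and $\tilde C$ proves (12).

Now change $\theta_1$ while keeping $\theta_0$, and let $\Delta(b)$ be the resulting change in $K_1(b)$. By (12), $b\Delta(b)$ is Lipschitz with derivative $\Delta(b)$ almost everywhere. So $\Delta$ is locally Lipschitz on $(0,1]$ with zero derivative, and is constant there.

Hence the effect on $K(\cdot,1)$ of changing $r_i$ within $(0,1]$ does not depend on the other reports. By symmetry, the same holds for $K(\cdot,0)$ on $[0,1)$. Changing the coordinates in $S$ one at a time, starting from $\frac12$, yields
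$$K(r,y)=K^{(0)}(r_{S^c},y)+\sum_{i\in S}K^{(i)}(r_i,y)$$
whenever no $r_i$ equals $1-y$. This condition holds almost surely under the laws in the lemma.

The expectation of $K$ therefore depends on the law of slot $s$ only through $x_s$, and does so affinely. This remains true after averaging over $h_s$. Changing the law of one slot at a time proves the lemma. ∎

## Appendix G. Proof of Lemma 5

*Part 1.* Fix $z\in\{0,1\}^S$. By multi-affinity, the polynomial $\mu\mapsto g(\mu z)$ satisfies
$$g(\mu z)=2^{-n}\sum_{u\in\{\pm1\}^n}f(u_1z,\dots,u_nz)\prod_{s=1}^n(1+\mu u_s).$$
For complex $\mu$ with $|\mu|\le\beta\le\frac12$, we have $1+u_s\operatorname{Re}\mu\ge\frac12$. Hence
$$|1+\mu u_s|\le(1+u_s\operatorname{Re}\mu)\,e^{2(\operatorname{Im}\mu)^2}.$$
Since $f\ge0$, it follows that $|g(\mu z)|\le e^{2T\beta^2}g((\operatorname{Re}\mu)z)\le Be^{D+1}$.

By Cauchy's estimate, the terms of degree above $D$ contribute at most
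$$Be^{D+1}\sum_{k>D}512^{-k}\le2B(e/512)^{D+1}$$
at $\mu=\beta/512$. The remaining terms form the degree-$D$ Taylor polynomial of $g$, evaluated at $\beta z/512$. This is the required polynomial in $z$.

*Part 2.* We follow [15]. Let $p$ be the approximating polynomial. Let $\bar p(u)$ be its mean when the coordinates are independent Bernoulli$(u)$ variables. Then $\bar p$ has degree at most $D$, and $\bar p'(0)=\sum_k(p(e_k)-p(0))$. On $[0,1]$, the values of $\bar p$ lie in an interval of length $W+2\chi$.

Markov's polynomial inequality states that the derivative of a polynomial of degree at most $D$ is bounded on $[0,1]$ by $D^2$ times the length of its range there. So $|\bar p'(0)|\le D^2(W+2\chi)$. Replacing $p$ by $\psi$ changes the sum by at most $|S|\chi$. ∎

## Appendix H. Proof of Proposition 3

Let $p_t$ be the normalized weights. Worker $j$ is selected with probability $\gamma/N+(1-\gamma)p_{j,t}$. As in Appendix D, it suffices to show that truthful reporting by worker $i$ minimizes $\mathbb Ep_{j,t}$ for each $j\ne i$.

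Suppose that he is truthful after slot $s$. Exploration ignores the weights, so the later penalties are independent of everything up to slot $s$. His report in slot $s$ affects the weights only if that slot explores him. It then changes only the probability of his own penalty, which truthful reporting minimizes. A penalty on $i$ raises $p_{j,t}$ for every $j\ne i$ and $t>s$. Backward induction proves truthfulness.

For the regret, assume $\gamma<1$, since the bound is trivial otherwise. Let $X_{j,t}$ indicate a penalty on $j$ in slot $t$. Its conditional mean is $\gamma\ell_{j,t}/N$. Applying $e^{-u}\le1-u+u^2/2$ to the total weight gives, for every $k$,
$$\sum_t\big(\langle p_t,X_t\rangle-X_{k,t}\big)\le\frac{\ln N}\gamma+\frac\gamma2\sum_t\langle p_t,X_t\rangle.$$
Take expectations and multiply by $N/\gamma$. Exploration adds at most $\gamma T$, so
$$R\le\frac{N\ln N}{\gamma^2}+\frac{3\gamma T}2\le3(N\ln N)^{1/3}T^{2/3}.\qquad∎$$

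## Appendix I. Proof of Theorem 3

We use environments with independent fair states. In slot $t$, worker $j$ independently learns the state with probability $m_{j,t}$. He reports the state if he learns it, and $\frac12$ otherwise. His expected loss is $(1-m_{j,t})/4$.

Put $\bar R=4R$. Any prefix can be completed by unanimous slots without changing the regret. So, for every worker $k$ and every $t'\le T$,
$$\sum_{t\le t'}\big(m_{k,t}-\mathbb E\,m_{I_t,t}\big)\le\bar R.\tag{13}$$
Also $R\ge\frac12$, since the worker least likely to be selected in slot 1 may be the only one who is right. Set
$$n=N-1,\quad J=\lceil\log_2T\rceil,\quad\varepsilon=\frac{8\bar R}T,\quad\Delta=\frac1{32J},\quad l_0=\lceil64\bar R\rceil.$$
If $\varepsilon>\frac14$, then $R>T/128$ and we are done. Assume $\varepsilon\le\frac14$.

*Step 1: A consequence of truthfulness.* Let $\mathcal A$ be any such environment. Let $\mathcal B$ be the same environment with $m_{1,s}=0$ for all $s$. Then
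$$\Pr\nolimits_{\mathcal A}(I_t=j)\le\Pr\nolimits_{\mathcal B}(I_t=j)\qquad\text{for all }j\ne1.\tag{14}$$
To see this, let worker 1 believe that the slots before $t$ follow $\mathcal A$, and put his only stake on slot $t$. In that slot, let his preference be $0$, let worker $j$ report $1$, and let the rest report $0$. If he is truthful in slot $t$, his cost is $\mathbf 1\{I_t=j\}$, which is also an influence cost. By reporting $\frac12$ in all earlier slots, he can produce $\mathcal B$. This deviation cannot help him, which is (14).

*Step 2: Change of measure.* Suppose that two environments differ only in that $m_{k,s}$ is $\frac12$ in the first and $\frac12+\varepsilon$ in the second, for $s$ in a set $W$. Let $n_k$ be the expected number of selections of $k$ during $W$ in the first. Each such selection contributes relative entropy $-\frac12\ln(1-4\varepsilon^2)\le4\varepsilon^2$. By the chain rule and Pinsker's inequality, the two laws of the platform's observations and choices are within total variation $\varepsilon\sqrt{2n_k}$.

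*Step 3: Each window has little effect.* For $k\ge2$, define $\mathcal B(k,\tau)$ as follows. Worker 1 never learns the state. Worker $k$ has $m_{k,s}=\frac12+\varepsilon$ for $s>\tau$. All other probabilities are $\frac12$. Put
$$\alpha_t(\tau)=\frac1n\sum_{k\ge2}\Pr\nolimits_{\mathcal B(k,\tau)}(I_t=k).$$

Fix a window $W=(\tau,\tau']$. Obtain $\mathcal A(k,\cdot)$ from $\mathcal B(k,\cdot)$ by setting $m_{1,s}$ to $\frac12$ before $W$, to $\frac12+\Delta$ during $W$, and to $0$ after $W$. Let $n_k$ be the expected number of selections of $k$ during $W$ in $\mathcal A(k,\tau')$.

For $t>\tau'$, apply (14) to all $j\notin\{1,k\}$, then Step 2, and then (14) to $j=k$:
$$\begin{aligned}\Pr\nolimits_{\mathcal B(k,\tau)}(I_t=k)&\le\Pr\nolimits_{\mathcal A(k,\tau)}(I_t\in\{1,k\})\\&\le\Pr\nolimits_{\mathcal A(k,\tau')}(I_t\in\{1,k\})+\varepsilon\sqrt{2n_k}\\&\le\Pr\nolimits_{\mathcal B(k,\tau')}(I_t=k)+\Pr\nolimits_{\mathcal A(k,\tau')}(I_t=1)+\varepsilon\sqrt{2n_k}.\end{aligned}$$

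Up to slot $\tau'$, the environment $\mathcal A(k,\tau')$ does not depend on $k$. Applying (13) to worker 1 on this prefix gives $\sum_kn_k\le\bar R/\Delta$. Average over $k$ and use concavity of the square root:
$$\alpha_t(\tau)-\alpha_t(\tau')\le p_{W,t}+\varepsilon\sqrt{\frac{2\bar R}{n\Delta}},\qquad p_{W,t}:=\frac1n\sum_{k\ge2}\Pr\nolimits_{\mathcal A(k,\tau')}(I_t=1).\tag{15}$$

Now apply (13) to worker $k$ in $\mathcal A(k,\tau')$ over the whole horizon. The platform gains at most $\Delta|W|$ on him during $W$, and nothing at other times. Each selection of worker 1 after $W$ costs at least $\frac12$. Hence
$$\sum_{t>\tau'}p_{W,t}\le2\Delta|W|+2\bar R.\tag{16}$$

*Step 4: Summing over time scales.* Consider all windows $(u2^vl_0,(u+1)2^vl_0]\subseteq(0,T]$ with integers $u,v\ge0$. They have at most $J$ different lengths. Their total length is at most $JT$, and their number is at most $2T/l_0$.

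Let $\tau_t$ be the largest multiple of $l_0$ that is less than $t$. Compare each $\mathcal B(k,\tau_t)$, up to slot $t-1$, with the environment in which all of workers $2,\dots,N$ have probability $\frac12$. Step 2 gives
$$\alpha_t(\tau_t)\le\frac1n+\varepsilon\sqrt{\frac{2l_0}n}.$$

The interval $(0,\tau_t]$ is a disjoint union of at most $J$ of our windows. Add (15) over these windows, average over $t$, and use (16):
$$\frac1T\sum_t\alpha_t(0)\le\frac1n+2\Delta J+\frac{4\bar R}{l_0}+\varepsilon\sqrt{\frac{2l_0}n}+J\varepsilon\sqrt{\frac{2\bar R}{n\Delta}}\le\frac58+20J^{3/2}\varepsilon\sqrt{\frac{\bar R}n}.$$

On the other hand, (13) in $\mathcal B(k,0)$ shows that the left side is at least $1-\bar R/(\varepsilon T)=\frac78$. Substituting $\varepsilon=8\bar R/T$ gives $\bar R^{3/2}\ge T\sqrt n/(640J^{3/2})$. Therefore $R=\bar R/4\ge n^{1/3}T^{2/3}/(300J)$. ∎
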